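\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb,amsfonts}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\title[Risk premia in stationary futures markets]{Finite-dimensional realizations and the identification of risk premia in stationary futures markets}
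\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stationary, frictionless futures markets where the price curve solves a stochastic partial differential equation. The investor knows the volatility and the distribution of the curve at a single date, but not the market price of risk. Suppose that the volatility has $2\le p<\infty$ fixed directions, vanishing at the long end, and bounded, Lipschitz, uniformly elliptic loadings. We prove that the model admits an affine finite-dimensional realization if and only if there is no risky position whose risk premium, given the current curve, is determined by this distribution. If $p=2$ and there is no such realization, all risk premia are determined. One portfolio of finitely many contracts is then $\varepsilon$-optimal for growth, among portfolios based on the current curve, in all compatible markets at once. For deterministic volatility with finitely or infinitely many factors, we find exactly which risk premia are determined.
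\end{abstract}

\maketitle

\section{Introduction}

An investor who rolls a futures position, so as to keep its time to delivery fixed, collects the movement of the price curve at that point and pays the slope of the curve. If the curve is stationary, the movement averages out. Her long-run return can then be read from the average shape of the curve. Thus the distribution of the curve at a single date contains information about risk premia, which are the input of portfolio theory that is hardest to specify.

The purpose of this paper is to find out how much information it contains, and whether it is enough to construct optimal portfolios. We work in the framework of Benth and Lempa \cite{BL}. They take the market price of risk as given, and reduce portfolio optimization on the whole futures curve to a finite-dimensional control problem when the model admits a finite-dimensional realization. Such realizations have been studied in \cite{BG,BBL,FT,Tappe,KX}, among others, and they are used to approximate general commodity models in \cite{BK}. Optimal bond portfolios are constructed without them in \cite{ET,RT}, again for a given market price of risk.

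Investment based only on the volatility and an invariant distribution is a theme of stochastic portfolio theory, see \cite{Fernholz}. Kardaras and Robertson \cite{KR} show that the best growth rate which can be guaranteed from these data is a Donsker--Varadhan rate, and that a functionally generated portfolio attains it. Stochastic factors are added in \cite{IKLT,BIMT}. These studies concern finitely many assets with a nondegenerate covariance and a positive invariant density. There the data determine the drift in dimension one, a fact long used in econometrics \cite{AS,HS}. In higher dimensions they do not, since one can add a rotation which preserves the distribution, see, e.g., \cite{LL}. One might expect the ambiguity to be largest for an infinite-dimensional futures curve. We show that, for a fixed finite number of volatility directions, it is largest for the models with a finite-dimensional realization.

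The paper makes two main contributions. Throughout, the volatility is bounded and vanishes at the long end, and trading is frictionless. The market price of risk is any square integrable process which is stationary jointly with the curve, and risk premia are conditional on the current curve.

First, we characterize the risk premia which are determined by the distribution of the curve. Consider the volatility structure of \cite{BL}, with $2\le p<\infty$ fixed directions and Lipschitz, uniformly elliptic loadings. We prove that \emph{the model admits a finite-dimensional realization, in the affine sense of \cite{BL}, if and only if no risky position has a determined risk premium} (Theorem \ref{main}). For $p=2$ there is nothing in between: without a realization, every risk premium is determined. For deterministic volatility and any $p\le\infty$, we describe all positions with a determined premium by a linear condition on the volatility alone (Theorem \ref{char}). These results hold for every distribution which can occur, with no assumption of a density or of the Markov property. We also show that all risk premia are determined for a generic perturbation of a general nonlinear volatility with slightly faster decay (Proposition \ref{generic}).

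Second, we draw the consequences for optimal portfolios. When all risk premia are determined, a single rule in finitely many contracts is $\varepsilon$-optimal for growth, among portfolios based on the current curve, in all compatible markets. Otherwise each such portfolio has unbounded regret (Corollary \ref{regret}). We give conditions under which the optimal portfolios for every utility function are determined as well (Proposition \ref{utility}). For deterministic two-factor volatility with a $d$-dimensional realization, and a smooth market price of risk of given size and curl, the growth lost by not knowing the market price of risk is $O(1/d)$. We compute this loss exactly in the affine case (Proposition \ref{loss}).

In Section 2 we describe the market and adapt the minimax argument of \cite{KR} to futures curves. Section 3 contains the characterization. We return to optimal portfolios in Section 4.

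\section{The Portfolio Problem}

\subsection{Stationary Futures Price Dynamics}
Fix $\alpha>0$. Following \cite{Filipovic}, let $H$ be the Hilbert space of absolutely continuous functions $h:\R_+\to\R$ with $h(\infty)=0$ and
\[ \|h\|^2:=\int_0^\infty e^{\alpha y}h'(y)^2\,dy<\infty. \]
The variable $y$ is the time to delivery. As in \cite[Assumption 3.3]{BL}, the volatility vanishes at the long end, so the long end of the curve is a constant which we have subtracted. The shifts $S_th=h(t+\cdot)$ form a strongly continuous semigroup with generator $A=\partial/\partial y$, and
\begin{equation}\label{decay}
\|S_t\|\le e^{-\alpha t/2},\qquad |h(y)|\le\alpha^{-1/2}e^{-\alpha y/2}\|h\|.
\end{equation}
Let $U$ be a real separable Hilbert space. The volatility is a bounded Borel map $\Sigma$ from $H$ to the space $L_{HS}(U,H)$ of Hilbert--Schmidt operators.

\begin{definition}
A \emph{market} $\PP$ consists of a filtered probability space with time set $\R$, a cylindrical Wiener process $W$ in $U$, a continuous adapted $H$-valued process $f$ and a progressively measurable $U$-valued process $\psi$. We require that $(f,\psi)$ is stationary, that $\rho^2:=\E|\psi_0|^2<\infty$, that $\psi_t\perp\ker\Sigma(f_t)$, and that
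\begin{equation}\label{mild}
f_t=S_{t-s}f_s+\int_s^tS_{t-q}\Sigma(f_q)\,(\psi_q\,dq+dW_q),\qquad s<t.
\end{equation}
The class of markets in which $f_0$ has distribution $\mu$ is denoted by $\cP(\mu)$.
\end{definition}

The process $\psi$ is the market price of risk. It may depend on the past and on unobserved factors. The orthogonality condition only removes a component which has no effect on prices. Letting $s\to-\infty$ in \eqref{mild} gives
\begin{equation}\label{MA}
f_t=\int_{-\infty}^tS_{t-q}\Sigma(f_q)\,(\psi_q\,dq+dW_q).
\end{equation}
Hence $\mu$ has a finite second moment, and every $\ell\in H^*$ satisfies
\begin{equation}\label{variance}
\|\ell\|_{L^2(\mu)}\le\rho\|\kappa_\ell\|_{L^1(\R_+)}+\|\kappa_\ell\|_{L^2(\R_+)},\qquad \kappa_\ell(s):=\sup_h|\Sigma(h)^*S_s^*\ell|.
\end{equation}

\subsection{Futures Positions and Their Risk Premia}
As in \cite{BL}, a roll-over \emph{position} is an element $\ell\in H^*$. Its gain over $dt$ is $\langle\Sigma(f_t)^*\ell,\psi_t\,dt+dW_t\rangle$. Put
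\[ \theta_\PP(h):=\E[\psi_0\,|\,f_0=h]. \]
The \emph{risk premium} of $\ell$ is the function $\langle\Sigma^*\ell,\theta_\PP\rangle\in L^2(\mu)$, that is, its expected rate of gain given the current curve. We say that it is \emph{determined} if it is the same for all $\PP\in\cP(\mu)$. The position is \emph{risky} if $\Sigma^*\ell$ is not $\mu$-a.e.\ zero.

The contract with delivery period $[a,b]$ is $\ell_{a,b}(h)=(b-a)^{-1}\int_a^bh(y)\,dy$. It lies in the domain of $A^*$, and the cost of rolling it is
\[ (A^*\ell_{a,b})(h)=\frac{h(b)-h(a)}{b-a}. \]
Let $\cB$ be the linear span of these contracts. This space separates the points of $H$ and is invariant under $S_t^*$. Therefore it generates the Borel $\sigma$-algebra of $H$, is dense in $H^*$, and is a core for $A^*$.

An \emph{admissible portfolio} is a progressively measurable $H^*$-valued process $\pi$ such that $\gamma_t:=\Sigma(f_t)^*\pi_t$ satisfies $\E\int_0^T|\gamma_t|^2dt<\infty$ for all $T$. It gives the position per unit of wealth. With interest rate $r$, the wealth equation of \cite{BL} becomes
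\[ dX_t=rX_t\,dt+X_t\langle\gamma_t,\psi_t\,dt+dW_t\rangle,\qquad X_0=1. \]
The growth rate in excess of $r$ is
\[ g(\pi,\PP):=\liminf_{T\to\infty}\frac{\E\log X_T}{T}-r=\liminf_{T\to\infty}\frac1T\int_0^T\E\Big[\langle\gamma_t,\psi_t\rangle-\frac12|\gamma_t|^2\Big]dt. \]
We call $\pi$ a \emph{feedback portfolio} if $\pi_t$ is a fixed function of $f_t$. We have
\begin{equation}\label{kelly}
\sup_{\pi}g(\pi,\PP)=\frac{\rho^2}{2},\qquad g^\circ(\PP):=\sup_{\pi\text{ feedback}}g(\pi,\PP)=\frac12\int|\theta_\PP|^2d\mu.
\end{equation}
The upper bounds follow by completing the square. They are approached as $\varepsilon\to0$ by $\pi=\Sigma(\Sigma^*\Sigma+\varepsilon)^{-1}\psi$ and $\pi=\Sigma(\Sigma^*\Sigma+\varepsilon)^{-1}\theta_\PP$, respectively.

\subsection{The Robust Optimization Problem}
Let $\cC$ be the space of functions $G=\Gamma(\ell_1,\dots,\ell_N)$, where $N$ is arbitrary, $\ell_i\in\cB$, and $\Gamma$ is smooth with bounded derivatives of all orders $\ge1$. Let $\cC_b$ be the subspace of bounded functions. For $G\in\cC$ we put
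\begin{gather*}
\nabla G=\sum_i\partial_i\Gamma\,\ell_i,\qquad DG=\Sigma^*\nabla G,\\
LG=\sum_i\partial_i\Gamma\,A^*\ell_i+\frac12\sum_{i,j}\partial_i\partial_j\Gamma\,\langle\Sigma^*\ell_i,\Sigma^*\ell_j\rangle.
\end{gather*}
It\^o's formula reads
\[ dG(f_t)=LG(f_t)\,dt+\langle DG(f_t),\psi_t\,dt+dW_t\rangle. \]
Taking expectations, we see that for $\PP\in\cP(\mu)$ the function $\theta=\theta_\PP$ solves
\begin{equation}\label{FP}
\int\big(LG+\langle\theta,DG\rangle\big)\,d\mu=0\qquad\text{for all }G\in\cC.
\end{equation}
Consequently, the feedback portfolio $\nabla G$ has the same growth rate
\[ J(G):=-\int\Big(LG+\frac12|DG|^2\Big)d\mu \]
in every market of $\cP(\mu)$. This portfolio observes and trades finitely many contracts. Put $I(\mu):=\sup_{G\in\cC}J(G)$.

Let $\cH$ be the space of $\theta\in L^2(\mu;U)$ with $\theta\perp\ker\Sigma$ a.e., and write $\|\cdot\|_\mu$ for its norm. Let $\cG\subset\cH$ be the closure of $\{DG:G\in\cC\}$, and let $\cN$ be the orthogonal complement of $\cG$ in $\cH$.

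The next proposition is a stationary counterpart of the main theorem of \cite{KR}. Since $\mu$ has no density and the noise is degenerate, we construct markets by the superposition principle \cite[Theorem 2.5]{Trevisan}. We use it in the following form. Suppose that a probability measure on $\R^N$ solves the stationary Fokker--Planck equation of a diffusion operator whose coefficients are Borel and integrable with respect to that measure. Then, on any compact time interval, the martingale problem has a continuous solution all of whose one-time distributions equal that measure.

\begin{proposition}\label{minimax}
Let $\mu$ be a probability measure on $H$ with a finite second moment. Then $\cP(\mu)\neq\emptyset$ if and only if $I(\mu)<\infty$. In this case \eqref{FP} has a unique solution $\theta_*$ in $\cG$, and
\[ \{\theta_\PP:\PP\in\cP(\mu)\}=\theta_*+\cN. \]
Each $\theta\in\theta_*+\cN$ arises from a market with $\psi_t=\theta(f_t)$. Moreover,
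\begin{equation}\label{value}
\sup_{G\in\cC}\inf_{\PP\in\cP(\mu)}g(\nabla G,\PP)=\min_{\PP\in\cP(\mu)}\sup_\pi g(\pi,\PP)=I(\mu)=\frac12\|\theta_*\|_\mu^2.
\end{equation}
\end{proposition}

\begin{proof}
If $\theta\in\cH$ solves \eqref{FP}, then $2J(G)=\|\theta\|_\mu^2-\|\theta-DG\|_\mu^2$, so $I(\mu)<\infty$. Conversely, if $I(\mu)<\infty$, then scaling $G$ gives $|\int LG\,d\mu|\le\sqrt{2I(\mu)}\,\|DG\|_\mu$. The Riesz theorem yields a unique solution $\theta_*\in\cG$. Then $I(\mu)=\frac12\|\theta_*\|_\mu^2$, and the solutions in $\cH$ form the set $\theta_*+\cN$.

It remains to construct, for a given solution $\theta\in\cH$, a market in $\cP(\mu)$ with $\psi_t=\theta(f_t)$. Applied to $\theta_*$, this also gives \eqref{value}, by \eqref{kelly}.

Enumerate the contracts with rational delivery periods as $\ell_1,\ell_2,\dots$. The map $\iota=(\ell_1,\ell_2,\dots):H\to\R^\infty$ is continuous and injective. Hence it has a Borel image and a Borel inverse. Put
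\[ b_i=A^*\ell_i+\langle\Sigma^*\ell_i,\theta\rangle,\qquad a_{ij}=\langle\Sigma^*\ell_i,\Sigma^*\ell_j\rangle. \]
Then $b_i\in L^2(\mu)$ and $a_{ij}$ is bounded. By \eqref{FP}, the distribution $\mu_N$ of $(\ell_1,\dots,\ell_N)$ solves a stationary Fokker--Planck equation. Its coefficients are the conditional expectations of $b_i$ and $a_{ij}$ given $(\ell_1,\dots,\ell_N)$.

Let $x^N$ solve the corresponding martingale problem on $[0,3N]$ with one-time distributions $\mu_N$. Extend it by constants to all times and by zero coordinates to $\R^\infty$. Put $y^N_t=x^N_{t+\tau}$, where $\tau$ is independent and uniform on $[N,2N]$. On $[-N,N]$, each coordinate has a drift bounded in $L^2$ and a bounded diffusion coefficient, uniformly in $N$. So the laws of $y^N$ are tight on $C(\R;\R^\infty)$. Let $y$ be a limit point. A time shift by $t$ changes the law of $y^N$ by at most $|t|/N$ in total variation. Hence $y$ is stationary, and $f_t:=\iota^{-1}(y_t)$ has distribution $\mu$.

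Let $G\in\cC_b$ depend on finitely many of the $\ell_i$, and put $F=LG+\langle\theta,DG\rangle$. Choose a bounded continuous function $F_\varepsilon$ of finitely many $\ell_i$ with $\|F-F_\varepsilon\|_{L^1(\mu)}\le\varepsilon$. For large $N$, the conditional expectation of $F$ given $(\ell_1,\dots,\ell_N)$ is also within $\varepsilon$ of $F_\varepsilon$. Replacing the generator by $F_\varepsilon$ in the martingale identity on $[s,t]$ therefore costs at most $\varepsilon(t-s)$ in $L^1$, both for $y^N$ and for $y$. Let $N\to\infty$ along the subsequence, and then $\varepsilon\to0$. We find that $G(f_t)-\int_s^tF(f_q)\,dq$, $t\ge s$, is a martingale.

Thus $y^i$ has drift $b_i(f)$ and covariation rates $a_{ij}(f)$. We apply the martingale representation theorem \cite[Theorem 8.2]{DZ} to the martingale parts, scaled so as to take values in $\ell^2$. On an extension of the probability space it gives a cylindrical Wiener process $W$ with
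\[ d\ell_i(f_t)=(A^*\ell_i)(f_t)\,dt+\langle\Sigma(f_t)^*\ell_i,\theta(f_t)\,dt+dW_t\rangle. \]
By continuity in the delivery period this extends to the core $\cB$. Hence $f$ is a weak solution and therefore satisfies \eqref{mild}. It has a continuous version since $(S_t)$ is a contraction semigroup, see \cite[Chapter 6]{DZ}.
\end{proof}

For a fixed set of contracts, maximizing $J$ is a concave quadratic problem for a function of finitely many variables. By \eqref{value}, these problems approximate the robust problem without any finite-dimensional realization. What this approach loses in a given market is
\begin{equation}\label{gap}
g^\circ(\PP)-I(\mu)=\frac12\|\theta_\PP-\theta_*\|_\mu^2=\frac12\operatorname{dist}(\theta_\PP,\cG)^2.
\end{equation}
Also, the risk premium of $\ell$ is determined if and only if $\langle\Sigma^*\ell,\delta\rangle=0$ a.e.\ for every $\delta\in\cN$. Our main task is therefore to understand $\cN$.

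\section{Finite-dimensional Realizations and Risk Premia}

\subsection{Determined Risk Premia: A Characterization}
Except in Subsection \ref{secgeneric}, we assume in this section that
\begin{equation}\label{shape}
\Sigma(h)=V\Phi(h).
\end{equation}
Here $Y$ is a separable Hilbert space of dimension $p\le\infty$, the operator $V\in L_{HS}(Y,H)$ is injective, and $\Phi:H\to L(U,Y)$ is bounded and Borel. If $p<\infty$, we take $Y=\R^p$ and write $Vu=\sum_iu_iv_i$. This is the volatility structure of \cite[Section 3.3]{BL}, with directions $v_i$ and loadings $\Phi$.

We call $\Phi$ \emph{regular} if it is Lipschitz and $\Phi\Phi^*\ge c\,\mathrm{Id}$ for some $c>0$. We call the volatility \emph{deterministic} if $U=Y$ and $\Phi\equiv\mathrm{Id}$.

As in \cite{BL}, realizations are understood in the affine sense. The model admits a \emph{finite-dimensional realization} if there is a finite-dimensional subspace $\cV\subset H$ with the following property: for every initial curve in the domain of $A$, the risk-neutral solution satisfies $f_t\in\vartheta(t)+\cV$, $t\ge0$, with $\vartheta$ deterministic. A function is \emph{quasi-exponential} if its shifts span a finite-dimensional space. Equivalently, it is a finite linear combination of functions $y^ke^{-\lambda y}$ with complex $\lambda$.

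For $p<\infty$ and regular $\Phi$, a realization exists if and only if all $v_i$ are quasi-exponential, cf.\ \cite{BG,BL,Tappe}. Sufficiency is clear from \eqref{mild}. For necessity, let $\ell\in H^*$ vanish on $\cV$. Then
\[ 0=\operatorname{Var}\ell(f_t)\ge c\int_0^t|V^*S_s^*\ell|^2ds, \]
so all shifts of the $v_i$ lie in $\cV$.

\begin{theorem}\label{main}
Assume \eqref{shape} with $2\le p<\infty$ and $\Phi$ regular. Let $\cP(\mu)\ne\emptyset$. The following statements are equivalent:
\begin{itemize}
\item[(A)] The model admits a finite-dimensional realization.
\item[(B)] No risky position has a determined risk premium.
\end{itemize}
If $p=2$ and these statements fail, then $\cN=\{0\}$, so the risk premium of every position is determined.
\end{theorem}

We derive this from a more precise result. Define $\cR:L^2(\R_+;Y)\to H$ and a subspace $\cE\subset Y$ by
\[ \cR w=\int_0^\infty S_sVw(s)\,ds,\qquad \cE=\{u\in Y:\ Vu=\cR w\text{ for some }w\in L^2(\R_+;Y)\}. \]
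Thus $u\in\cE$ if the effect on the curve of a sudden shock $u$ today can be reproduced by a square integrable flow of past shocks. This space depends only on $V$.

\begin{theorem}\label{char}
Assume \eqref{shape} and let $\cP(\mu)\neq\emptyset$.
\begin{itemize}
\item[(A)] If $V^*\ell\perp\cE$, the risk premium of $\ell$ is determined. If $\dim\cE\le1$, then $\cN=\{0\}$.
\item[(B)] Suppose that the volatility is deterministic, or that $p<\infty$, $\Phi$ is regular and all $v_i$ are quasi-exponential. If $\dim\cE\ge2$, then the risk premium of $\ell$ is determined only if $V^*\ell\perp\cE$.
\item[(C)] If $p<\infty$, then $\cE=Y$ if and only if all $v_i$ are quasi-exponential.
\end{itemize}
\end{theorem}

For deterministic volatility this is a complete answer, and the answer is the same for all $\mu$. For state-dependent loadings outside the case in (B), and $\dim\cE\ge2$, we do not decide whether positions other than those in (A) have a determined premium.

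\begin{proof}[Proof of Theorem \ref{main}]
Since $\Phi$ is regular, $\ell$ is risky if and only if $V^*\ell\ne0$. If there is a realization, then $\cE=Y$ by Theorem \ref{char}(C). By Theorem \ref{char}(B), no risky position has a determined premium.

If there is no realization, then $\dim\cE<p$. As $V$ is injective, $V^*$ maps $\cB$ onto $\R^p$. Hence some $\ell\in\cB$ satisfies $0\ne V^*\ell\perp\cE$, and its premium is determined by Theorem \ref{char}(A). For $p=2$ we have $\dim\cE\le1$, so $\cN=\{0\}$.
\end{proof}

The next three subsections prove the three parts of Theorem \ref{char}.

\subsection{Identification by Spreads: Sufficient Conditions}
Identification comes from calendar spreads whose price stays close to zero while their volatility does not.

\begin{lemma}\label{spread}
Let $\Sigma$ be any bounded Borel volatility and let $\cP(\mu)\ne\emptyset$. Suppose that $\ell_k\in\cB$, that $\ell_k\to0$ in $L^2(\mu)$, and that $\Sigma^*\ell_k\to\gamma$ in $L^2(\mu;U)$. Then every solution $\theta\in\cH$ of \eqref{FP} satisfies
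\begin{equation}\label{formula}
\int\varphi\,\langle\gamma,\theta\rangle\,d\mu=-\lim_{k\to\infty}\int\varphi\,A^*\ell_k\,d\mu-\int\langle\gamma,D\varphi\rangle\,d\mu,\qquad\varphi\in\cC_b.
\end{equation}
In particular, $\langle\gamma,\delta\rangle=0$ a.e.\ for every $\delta\in\cN$.
\end{lemma}

\begin{proof}
Insert $G=\varphi\sin(\varepsilon\ell_k)/\varepsilon$ in \eqref{FP} and let $\varepsilon\to0$. Dominated convergence gives
\[ \int\Big(\varphi\,A^*\ell_k+\langle\Sigma^*\ell_k,D\varphi+\varphi\theta\rangle+\ell_k\big(L\varphi+\langle\theta,D\varphi\rangle\big)\Big)d\mu=0. \]
Since $L\varphi+\langle\theta,D\varphi\rangle\in L^2(\mu)$, letting $k\to\infty$ proves \eqref{formula}. For the last claim, apply it to $\theta_*$ and $\theta_*+\delta$, and use that $\cC_b$ is dense in $L^2(\mu)$.
\end{proof}

Formula \eqref{formula} expresses the risk premium through the cost of rolling the spreads and an It\^o correction. To find such spreads, we must determine which curves $Vu$ are covariances of $f_0$ with a random variable. For $\psi=0$ and deterministic volatility, these are exactly the curves with $u\in\cE$. In general the spectral measure of $\psi$ is arbitrary, and \eqref{MA} only gives $Vu=\int S_sVw(s)\,ds$ with $w\in L^2+L^\infty$. We remove the bounded part by the classical energy estimate for Volterra equations with positive definite kernels, see \cite{GLS}.

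\begin{proposition}\label{covariance}
In any market, let $\xi$ be a square integrable random variable.
\begin{itemize}
\item[(A)] If $\E[\xi f_0]=Vu$, then $u\in\cE$.
\item[(B)] If $\ker\cR=\{0\}$ and $\E[\xi f_0]=0$, then $\E[\xi f_{-t}]=0$ for all $t\ge0$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $b_t=\Phi(f_t)\psi_t$ and $w_1(s)=\E[\xi b_{-s}]$. The linear form
\[ \phi\mapsto\E\Big[\xi\int_{-\infty}^0\langle\Phi(f_q)^*\phi(-q),dW_q\rangle\Big] \]
is bounded on $L^2(\R_+;Y)$. Let $w_2$ represent it, and put $w=w_1+w_2$. By \eqref{decay}, the integral defining $\cR$ converges absolutely on $L^2+L^\infty$. With this extension, \eqref{MA} gives
\begin{equation}\label{cov}
\E[\xi f_{-t}]=\cR\big(w(t+\cdot)\big),\qquad t\ge0.
\end{equation}

Let $b^j$ be the coordinates of $b$ in an orthonormal basis of $Y$. The process $b$ is measurable and stationary. Hence the time shift is a strongly continuous unitary group on the closed complex span of the variables $b^j_t$. Let $\Pi$ be its spectral measure, and let $\xi'$ be the projection of $\xi$ on this span. The measure
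\[ \nu(B)=\|\Pi(B)\xi'\|^2+\sum_j\|\Pi(B)b_0^j\|^2 \]
is finite and symmetric. We have $w_1(s)=\int e^{i\omega s}m(d\omega)$ for a vector measure $m$ whose coordinates are the cross spectral measures of $\xi'$ and $b_0^j$. The Cauchy--Schwarz inequality gives $|m(B)|\le\nu(B)$.

Put $k(s)=\int e^{i\omega s}\nu(d\omega)$, a bounded real function. The Volterra equations
\[ z+k*z=w,\qquad \varrho+k*\varrho=k \]
on $\R_+$ have unique locally square integrable solutions, and $z=w-\varrho*w$. We claim that $z$ and $\varrho$ are square integrable on $\R_+$. Let
\[ N_T^2=\int_0^T|z|^2ds,\qquad Q_T^2=\int\Big|\int_0^Te^{i\omega s}z(s)\,ds\Big|^2\nu(d\omega)=2\int_0^T\langle z,k*z\rangle\,ds. \]
Multiply the equation for $z$ by $z$ and integrate over $[0,T]$. This gives
\[ N_T^2+\tfrac12Q_T^2=\int_0^T\langle z,w_1+w_2\rangle\,ds\le\nu(\R)^{1/2}Q_T+\|w_2\|N_T. \]
Hence $N_T^2\le\frac12\nu(\R)+\|w_2\|N_T$, so $N_T$ is bounded. The same argument with $m=\nu$ and $w_2=0$ applies to $\varrho$. This proves the claim.

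Now let $\E[\xi f_0]=Vu$, so that $Vu=\cR w$. Apply the bounded operator $\mathrm{Id}-\int_0^\infty\varrho(s)S_s\,ds$ to both sides. By Fubini's theorem,
\[ Vu-\cR(\varrho u)=\cR(w-\varrho*w)=\cR z. \]
Since $\varrho u+z\in L^2(\R_+;Y)$, this proves (A). Under the assumptions of (B) we get $\cR z=0$. Hence $z=0$ and $w=z+k*z=0$, and (B) follows from \eqref{cov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}(A)]
Let $a\perp\cE$. Consider the subspace
\[ \{(\ell,V^*\ell):\ell\in\cB\}\subset L^2(\mu)\times Y. \]
If $(\xi,u)$ is orthogonal to it, then $Vu=-\E[\xi(f_0)f_0]$. By Proposition \ref{covariance} we have $u\in\cE$, so $(\xi,u)\perp(0,a)$. Hence $(0,a)$ lies in the closure of the subspace. That is, there are $\ell_k\in\cB$ with $\ell_k\to0$ in $L^2(\mu)$ and $V^*\ell_k\to a$. Lemma \ref{spread} with $\gamma=\Phi^*a$ yields
\[ \langle a,\Phi\delta\rangle=0\quad\text{a.e., for all }\delta\in\cN. \]
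Taking $a=V^*\ell$ proves the first claim.

Suppose that $\dim\cE\le1$, and let $\delta\in\cN$. Let $a$ run through a countable dense subset of $\cE^\perp$. We find that $\Phi\delta=\beta u$, where $\beta\in L^2(\mu)$ and $u\neq0$ is a fixed vector with $\cE\subset\R u$. Orthogonality of $\delta$ to $D\cos\ell$ and $D\sin\ell$ gives
\[ \ell(Vu)\int\beta e^{i\ell}\,d\mu=0,\qquad\ell\in\cB. \]
The positions with $\ell(Vu)\ne0$ are dense in $H^*$. So the Fourier transform of the finite signed measure $\beta\mu$ vanishes, and $\beta=0$. Thus $\Sigma\delta=0$. Since $\delta\perp\ker\Sigma$, we get $\delta=0$.
\end{proof}

\subsection{Rotations of the Curve: Necessary Conditions}
Write $\partial_uG=(\nabla G)(Vu)$ for the derivative in the direction $Vu$. We show that $\mu$ has a square integrable logarithmic derivative along $Vu$ for each $u\in\cE$. Two such directions then generate a rotation which preserves $\mu$.

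The first half of the proof uses the backward Wiener process of stochastic realization theory \cite{LP} together with the entropy approach to time reversal \cite{Follmer}. The second half adapts the smoothing method of \cite{BKR} to degenerate noise.

\begin{proposition}\label{score}
Suppose that the volatility is deterministic, or that $p<\infty$, $\Phi$ is regular and all $v_i$ are quasi-exponential. Let $\cP(\mu)\ne\emptyset$ and $u\in\cE$. Then there is $\xi_u\in L^2(\mu)$ such that
\[ \int\partial_uG\,d\mu=\int G\,\xi_u\,d\mu\qquad\text{for all }G\in\cC_b. \]
\end{proposition}

\begin{proof}
Fix $\PP\in\cP(\mu)$ and let $|u|=1$. By the Riesz theorem, it suffices to find a constant $C$ with
\begin{equation}\label{fisher}
\Big|\int\partial_uG\,d\mu\Big|\le C\|G\|_{L^2(\mu)},\qquad G\in\cC_b.
\end{equation}

\emph{Deterministic volatility.} Choose $w\perp\ker\cR$ with $\cR w=Vu$. Consider the following Wiener integrals of a two-sided path $M$:
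\begin{gather*}
z_t=\int_{-\infty}^tS_{t-q}V\,dM_q,\qquad x_t=\int_{-\infty}^t\langle w(t-q),dM_q\rangle,\\
B_t-B_s=\langle u,M_t-M_s\rangle-\int_s^tx_q\,dq.
\end{gather*}

First let $M=W$. Denote by $\mathcal{K}_t$ the completed $\sigma$-algebra generated by $z_t$ and the increments of $W$ after $t$. Since $w$ lies in the closure of the range of $\cR^*$, the variable $x_t$ is an $L^2$-limit of variables $\ell(z_t)$. Hence $z_q$ and $B_q-B_t$ are $\mathcal{K}_t$-measurable for $q\ge t$. For $s<t$ we have
\[ \E[(B_t-B_s)z_t]=\int_s^tS_{t-q}(Vu-\cR w)\,dq=0. \]
All variables are jointly Gaussian, so $B_t-B_s$ is independent of $\mathcal{K}_t$. In particular, $B$ is continuous and centered with independent increments. Its quadratic variation is $t$, so it is a standard Brownian motion.

For a step function $\phi$ we have $\int\phi\,dB=\int\langle\mathcal{T}\phi,dW\rangle$, where
\[ (\mathcal{T}\phi)(q)=\phi(q)u-\int_0^\infty\phi(q+s)w(s)\,ds. \]
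Therefore $\mathcal{T}$ extends to an isometry from $L^2(\R)$ into $L^2(\R;Y)$.

For $G\in\cC_b$ and a partition $0=t_0<\dots<t_n=T$, put
\[ F(M)=\sum_{k=1}^n\Big(G(z_{t_k})(B_{t_k}-B_{t_{k-1}})-\frac12G(z_{t_k})^2(t_k-t_{k-1})\Big). \]
Conditioning successively on $\mathcal{K}_{t_1},\mathcal{K}_{t_2},\dots$ gives $\E e^{F(W)}=1$.

Now let $dM_t=dW_t+1_{[0,T]}(t)\psi_t\,dt$. By Girsanov's theorem and localization, the relative entropy of the law of $M$ with respect to the law of $W$ is at most $\frac12T\rho^2$, see \cite{Follmer}. The entropy inequality yields
\begin{equation}\label{entropy}
\E F(M)\le\tfrac12T\rho^2+\log\E e^{F(W)}=\tfrac12T\rho^2.
\end{equation}
By absolute continuity, the Wiener integrals evaluated at $M$ are the integrals against $W$ plus the integrals against the drift. Thus on $[0,T]$ we have $z_t-f_t=S_t(z_0-f_0)$, where $z_0$ does not depend on $T$. Moreover, $dB_t=\langle u,dW_t\rangle+(m_t-x_t^0)\,dt$, where
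\[ x^0_t=\int_{-\infty}^t\langle w(t-q),dW_q\rangle,\qquad m=\mathcal{T}^*(1_{[0,T]}\psi). \]
Here $\E(x_t^0)^2=\|w\|^2$. Since $\mathcal{T}^*$ is a contraction, $\E\int_0^Tm_t^2\,dt\le T\rho^2$.

Both $G(z)$ and $B$ are It\^o processes with square integrable coefficients, and their covariation rate is $\partial_uG(z_t)$. The sum $F$ uses right endpoints. Letting the mesh tend to zero in \eqref{entropy}, we therefore get
\[ \int_0^T\E\Big[\partial_uG(z_t)+G(z_t)(m_t-x_t^0)-\frac12G(z_t)^2\Big]dt\le\frac12T\rho^2. \]
Use $G\,(m-x^0)\ge-\frac12G^2-m^2-(x^0)^2$, divide by $T$ and let $T\to\infty$. Since $S_t(z_0-f_0)\to0$, the result is
\[ \int(\partial_uG-G^2)\,d\mu\le\tfrac32\rho^2+\|w\|^2. \]
Applying this to all multiples of $G$ proves \eqref{fisher}.

\emph{Quasi-exponential directions.} By \eqref{MA}, the measure $\mu$ is concentrated on the span $\cV$ of the shifts of the $v_i$. We identify $\cV$ with $\R^d$. The restrictions of $\cC$ to $\cV$ are all smooth functions with bounded derivatives of orders $\ge1$. Write $\partial_i$ for the derivative along $v_i$, and put $a=\Phi\Phi^*$ and $b=\Phi\theta_\PP$.

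Let $Z$ have distribution $\mu$. Let $N$ be independent of $Z$, with density $\chi$ proportional to $\exp(-\sqrt{1+|x|^2})$. Let $q$ be the density of $Z_\varepsilon=Z+\varepsilon N$. Each derivative of $\chi$ is bounded by a multiple of $\chi$. Hence $\log q$ has bounded derivatives of all orders $\ge1$, and $|\nabla\log q|\le1/\varepsilon$. Put
\[ s_i=(\partial_i\log q)(Z_\varepsilon),\qquad \zeta_i=\varepsilon^{-1}(\partial_i\log\chi)(N),\qquad K=\E|s|^2. \]
Note that $\E[\zeta_i\,|\,Z_\varepsilon]=s_i$. Insert the function $x\mapsto\E\log q(x+\varepsilon N)$ in \eqref{FP}, and integrate the second order term by parts in $N$. We obtain
\[ \frac12\sum_{i,j}\E[a_{ij}(Z)s_i\zeta_j]=\E\langle AZ,\nabla\log q(Z_\varepsilon)\rangle+\E\langle b(Z),s\rangle. \]

Below, $C$ denotes constants independent of $\varepsilon$. Since $a$ is Lipschitz, we have $|a(Z)-a(Z_\varepsilon)|\,|\zeta|\le C|N|$. So the left side is at least $\frac c2K-C\sqrt K$. On the right side,
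\[ \E\langle AZ_\varepsilon,\nabla\log q(Z_\varepsilon)\rangle=-\Tr A|_\cV. \]
Replacing $AZ_\varepsilon$ by $AZ$ changes this by at most $C\,\E|N|$. So the right side is at most $C+C\sqrt K$. Hence $K$ is bounded uniformly in $\varepsilon$. Finally,
\[ |\E\,\partial_iG(Z_\varepsilon)|=|\E[G(Z_\varepsilon)s_i]|\le\sqrt K\,\big(\E G(Z_\varepsilon)^2\big)^{1/2}, \]
and \eqref{fisher} follows as $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}(B)]
Suppose that $a=V^*\ell$ is not orthogonal to $\cE$. Since $\dim\cE\ge2$, there are nonzero $u_1,u_2\in\cE$ with $\langle a,u_1\rangle=1$ and $\langle a,u_2\rangle=0$. Put
\[ \delta=\Phi^*(\Phi\Phi^*)^{-1}(\xi_{u_2}u_1-\xi_{u_1}u_2)\in\cH. \]
For $G\in\cC$ the functions $\partial_{u_i}G$ lie in $\cC_b$. By Proposition \ref{score},
\begin{align*}
\int\langle\delta,DG\rangle\,d\mu&=\int(\xi_{u_2}\partial_{u_1}G-\xi_{u_1}\partial_{u_2}G)\,d\mu\\
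&=\int(\partial_{u_2}\partial_{u_1}G-\partial_{u_1}\partial_{u_2}G)\,d\mu=0.
\end{align*}
Thus $\delta\in\cN$, and $\langle\Sigma^*\ell,\delta\rangle=\xi_{u_2}$.

It remains to see that $\xi_{u_2}\ne0$. Take $\ell_0\in\cB$ with $\ell_0(Vu_2)=1$, and let $G=\sin(\varepsilon\ell_0)/\varepsilon$. Then $\int G\xi_{u_2}\,d\mu=\int\cos(\varepsilon\ell_0)\,d\mu$, which is positive for small $\varepsilon$.
\end{proof}

\subsection{Existence of a Finite-dimensional Realization}
The link between $\cE$ and realizations is a Wiener--Hopf argument.

\begin{proof}[Proof of Theorem \ref{char}(C)]
If the $v_i$ are quasi-exponential, the range of $\cR$ is finite-dimensional and hence closed. It contains $Vu=\lim_{\varepsilon\to0}\cR(\varepsilon^{-1}1_{[0,\varepsilon]}u)$ for every $u$. So $\cE=Y$.

Conversely, let $\cE=Y$, and put $v=(v_1,\dots,v_p)^\top$. There is a square integrable matrix function $w$ such that
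\[ v(y)=\int_0^\infty w(s)v(y+s)\,ds,\qquad y\ge0. \]
Extend $v$ by zero to $y<0$, and denote the right side by $\tilde v(y)$ for all $y\in\R$. By \eqref{decay}, $v$ is integrable, so $\tilde v\in L^2(\R)$. Define
\[ F(z)=\int_0^\infty e^{zy}v(y)\,dy,\quad\hat w(z)=\int_0^\infty e^{-zs}w(s)\,ds,\quad F_-(z)=\int_{-\infty}^0e^{zy}\tilde v(y)\,dy. \]
The first function is analytic for $\operatorname{Re}z<\alpha/2$, and the other two for $\operatorname{Re}z>0$. In the common strip, Fubini's theorem gives $F+F_-=\hat wF$, that is,
\[ (\hat w(z)-\mathrm{Id})F(z)=F_-(z). \]

By the Riemann--Lebesgue lemma, $\hat w$ and $F_-$ tend to zero as $|z|\to\infty$ in the half-plane $\operatorname{Re}z\ge\alpha/8$. Likewise, $F$ tends to zero in $\operatorname{Re}z\le\alpha/4$. In particular, $\det(\hat w-\mathrm{Id})$ has finitely many zeros in $\operatorname{Re}z\ge\alpha/8$. So $(\hat w-\mathrm{Id})^{-1}F_-$ continues $F$ to a meromorphic function on the plane which has finitely many poles and vanishes at infinity. Such a function is rational. By partial fractions and uniqueness of the Laplace transform, each $v_i$ is quasi-exponential.
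\end{proof}

\subsection{General Volatility Structures}\label{secgeneric}
Lemma \ref{spread} does not require fixed directions. We use it to show that full identification is typical in the sense of Baire category. Write $H_{\alpha'}$ for the space $H$ with $\alpha'$ in place of $\alpha$.

\begin{proposition}\label{generic}
Let $\alpha'>\alpha$, and let $\Sigma_0:H\to L_{HS}(U,H_{\alpha'})$ be bounded and Borel. There is a dense $G_\delta$ set of operators $V\in L_{HS}(U,H)$ such that, for the volatility $\Sigma=\Sigma_0+V$, we have $\cN=\{0\}$ for every $\mu$ with $\cP(\mu)\ne\emptyset$.
\end{proposition}

\begin{proof}
For $a\in U$ and $\varepsilon>0$, let $O(a,\varepsilon)$ be the set of $V$ for which some $\ell\in H^*$ satisfies
\[ \sup_h|\Sigma(h)^*\ell-a|<\varepsilon,\qquad\|\kappa_\ell\|_{L^1}+\|\kappa_\ell\|_{L^2}<\varepsilon. \]
By \eqref{decay}, these conditions are open in $(V,\ell)$. So $O(a,\varepsilon)$ is open, and $\ell$ can be chosen in $\cB$.

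We show that $O(a,\varepsilon)$ is dense. It suffices to approximate an operator $V_0$ whose range consists of curves supported in a fixed bounded interval. Let $\tau$ be a tent function on $\R$ with $\tau(0)=1$, so narrow that $|a|(\|\tau\|_{L^1}+\|\tau\|_{L^2})<\varepsilon$. Fix $\beta\in(\alpha/2,\alpha'/2)$. For large $y$, put
\[ V_yu=V_0u+e^{-\beta y}\langle a,u\rangle\,\tau(\cdot-y),\qquad\ell(h)=e^{\beta y}h(y). \]
Then $V_y\to V_0$ as $y\to\infty$. By \eqref{decay} for $H_{\alpha'}$, we have uniformly in $h$ and $s\ge0$
\[ (\Sigma_0(h)+V_y)^*S_s^*\ell=\tau(s)a+O\big(e^{(\beta-\alpha'/2)y}e^{-\alpha's/2}\big). \]
Hence $V_y\in O(a,\varepsilon)$ for large $y$.

Now let $V$ lie in all $O(a,1/k)$, where $k\ge1$ and $a$ runs through a countable dense subset of $U$. By \eqref{variance}, Lemma \ref{spread} applies with $\gamma\equiv a$ for each such $a$. Thus every $\delta\in\cN$ vanishes.
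\end{proof}

\section{Portfolio Optimization Revisited: Unknown Market Price of Risk}

We begin with the growth criterion.

\begin{corollary}\label{regret}
Let $\cP(\mu)\ne\emptyset$.
\begin{itemize}
\item[(A)] If $\cN=\{0\}$, then for every $\varepsilon>0$ there is $G\in\cC$, depending only on $\Sigma$, $\mu$ and $\varepsilon$, such that
\[ g(\nabla G,\PP)\ge g^\circ(\PP)-\varepsilon\qquad\text{for all }\PP\in\cP(\mu). \]
In the markets where $\psi_t$ is a function of $f_t$, this portfolio is $\varepsilon$-optimal among all admissible portfolios.
\item[(B)] If $\cN\ne\{0\}$, then $\sup_{\PP\in\cP(\mu)}\big(g^\circ(\PP)-g(\pi,\PP)\big)=\infty$ for every feedback portfolio $\pi$.
\end{itemize}
Under \eqref{shape} with $p=2$ and regular $\Phi$, case (B) occurs if and only if the model admits a finite-dimensional realization.
\end{corollary}

\begin{proof}
For (A), choose $G$ with $J(G)\ge I(\mu)-\varepsilon$, and use \eqref{gap} and \eqref{kelly}. For (B), the difference equals $\frac12\|\theta_\PP-\Sigma^*\pi\|_\mu^2$, and $\theta_\PP$ ranges over the unbounded set $\theta_*+\cN$. The last claim follows from Theorem \ref{main}.
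\end{proof}

Next we turn to general utility functions, as considered in \cite{BL}.

\begin{proposition}\label{utility}
Two markets in $\cP(\mu)$ give the same law to the process $f$ in each of the following cases:
\begin{itemize}
\item[(A)] $\cN=\{0\}$, $\Sigma$ is Lipschitz, and $\psi_t$ is a function of $f_t$ in both markets.
\item[(B)] The volatility has the form \eqref{shape} with $\ker\cR=\{0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (A), $\psi_t=\theta_*(f_t)$ in both markets. Let $\tau_k$ be the minimum of $k$ and the first time when $\int_0^t|\theta_*(f_s)|^2ds$ reaches $k$. By Girsanov's theorem, there is an equivalent measure under which $f$ solves the equation with $\psi=0$ up to $\tau_k$, with initial distribution $\mu$. As $\Sigma$ is Lipschitz, this fixes the joint law of $f$ and the new Wiener process up to $\tau_k$. The density of the original measure is the same functional of this pair in both markets. Since $\tau_k\to\infty$, the laws of $f$ agree on $\R_+$, and by stationarity on $\R$.

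In case (B), mix the two markets by a fair coin which is known at all times. The mixture is again a market. Let $\ell\in H^*$ and $t\ge0$. By Proposition \ref{covariance}(B), the variable $\ell(f_{-t})$ is an $L^2$-limit of variables $\ell_k(f_0)$ under the mixture. It is therefore the same function of $f_0$ in both markets. So the finite-dimensional distributions agree.
\end{proof}

The gains $\ell(f_t)-\ell(f_0)-\int_0^t(A^*\ell)(f_s)\,ds$, $\ell\in\cB$, are functionals of the path of $f$. Hence the distribution of wealth from a portfolio adapted to the price history depends only on the law of $f$. In the two cases of Proposition \ref{utility}, the pair $(\Sigma,\mu)$ thus determines the value and the optimizers among such portfolios, for every utility function and every horizon.

We now quantify the passage from finite to infinite dimension. Let the volatility be deterministic with $p=2$, and let $v_1,v_2$ be quasi-exponential. Let $\cV$ be the span of their shifts, and put
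\[ d=\dim\cV,\qquad\Lambda=-\Tr A|_\cV. \]
Thus $\Lambda$ is the sum of the risk-neutral speeds of mean reversion of the $d$ state variables. Each eigenvalue of $A|_\cV$ has real part below $-\alpha/2$, so $\Lambda>d\alpha/2$. With $\partial_i$ the derivative along $v_i$, define for $\theta:\cV\to\R^2$
\[ \curl\theta=\partial_1\theta_2-\partial_2\theta_1,\qquad\dv\theta=\partial_1\theta_1+\partial_2\theta_2. \]

\begin{proposition}\label{loss}
In this setting, let $\PP\in\cP(\mu)$ have $\psi_t=\theta(f_t)$, where $\theta$ is continuously differentiable on $\cV$ with bounded derivative. Then
\[ \sup_\pi g(\pi,\PP)-I(\mu)\le\big(1+\rho\sqrt{2/\alpha}\big)^2\,\frac{\sup|\curl\theta|^2}{\Lambda}. \]
If $\theta$ is affine, then
\[ \sup_\pi g(\pi,\PP)-I(\mu)=\frac{(\curl\theta)^2}{4(\Lambda-\dv\theta)}. \]
\end{proposition}

\begin{proof}
By \eqref{kelly} and \eqref{gap}, the left side is $\frac12\operatorname{dist}(\theta,\cG)^2$. Identify $\cV$ with $\R^d$, and write $A$ for $A|_\cV$. The matrix
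\[ R=\int_0^\infty e^{\alpha s/2}e^{sA}VV^\top e^{sA^\top}ds \]
is positive definite and solves $AR+RA^\top+\frac\alpha2R+VV^\top=0$. Hence
\[ \Tr(V^\top R^{-1}V)=2\Lambda-d\alpha/2>\Lambda. \]
So $V^\top R^{-1}V$ has an eigenvalue $j\ge\Lambda/2$, with a unit eigenvector $a$. The position $\ell=j^{-1}R^{-1}Va$ satisfies $V^\top\ell=a$ and $\int e^{\alpha s/2}\kappa_\ell(s)^2ds=\ell^\top R\ell=1/j$. By \eqref{variance} and the Cauchy--Schwarz inequality,
\[ \|\ell\|_{L^2(\mu)}^2\le\big(1+\rho\sqrt{2/\alpha}\big)^2\,\frac2\Lambda. \]

A rotation of $\R^2$ does not change the curl, so we may assume that $a=(1,0)$. Choose linear coordinates $(z_1,z_2,z')$ on $\cV$ with $z_1=\ell$ and $\partial_i=\partial/\partial z_i$. Put
\[ G(z)=\int_0^{z_2}\theta_2(0,s,z')\,ds+\int_0^{z_1}\theta_1(s,z_2,z')\,ds. \]
Then
\[ \partial_1G=\theta_1,\qquad\partial_2G=\theta_2-\int_0^{z_1}\curl\theta(s,z_2,z')\,ds. \]
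The function $G$ is $C^1$ with at most quadratic growth, and $DG$ has at most linear growth. Cutting off and mollifying $G$ shows that $DG\in\cG$. Therefore
\begin{equation}\label{curl}
\operatorname{dist}(\theta,\cG)\le\sup|\curl\theta|\,\|\ell\|_{L^2(\mu)}.
\end{equation}
This proves the first claim. The derivation of \eqref{curl} applies to every $C^1$ field with bounded derivative.

Now let $\theta(z)=\theta(0)+Kz$, and put $\tilde A=A+VK$. The pair $(A,V)$ is controllable, and hence so is $(\tilde A,V)$. The covariance $\tilde R$ of $\mu$ solves $\tilde A\tilde R+\tilde R\tilde A^\top+VV^\top=0$. By Lyapunov's theorem, $\tilde R$ is positive definite and $\tilde A$ is stable. So $\mu$ is Gaussian, with mean $\bar z$, say.

The logarithmic derivatives along $v_1,v_2$ are $(\xi_1,\xi_2)^\top=V^\top\tilde R^{-1}(z-\bar z)$. As in the proof of Theorem \ref{char}(B), the field $\delta=(-\xi_2,\xi_1)$ lies in $\cN$. We compute
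\[ \|\delta\|_\mu^2=\curl\delta=\Tr(V^\top\tilde R^{-1}V)=-2\Tr\tilde A=2(\Lambda-\dv\theta). \]
The field $\theta-(\curl\theta/\curl\delta)\,\delta$ has zero curl, so it lies in $\cG$ by \eqref{curl}. Hence $\operatorname{dist}(\theta,\cG)^2=(\curl\theta)^2/\curl\delta$, which is the second claim.
\end{proof}

For bounded $\rho$ and curl, the loss is thus $O(1/d)$. The affine formula shows that the order $1/\Lambda$ cannot be improved. Indeed, by Proposition \ref{minimax} we may take the risk-neutral stationary distribution for $\mu$ and any multiple of $\delta$ for $\theta$. Then $\dv\theta=0$, and the loss is $(\curl\theta)^2/(4\Lambda)=\rho^2/2$.

We close with a class of energy market models in which each shock dies out at a mixture of speeds. Let $p<\infty$ and
\[ v_i(y)=\int e^{-\lambda y}\,m_i(d\lambda),\qquad i=1,\dots,p. \]
Here the $m_i$ are nonzero, mutually singular, finite measures on a compact subinterval of $(\alpha/2,\infty)$. Let $\hat w_i$ denote the Laplace transform of $w_i$. By uniqueness of Laplace transforms, $\cR w=Vu$ if and only if $\hat w_i=u_i$ on the support of $m_i$ for each $i$. If this support is finite, the condition can be met for any $u_i$. If it is infinite, then $\hat w_i\equiv u_i$ by analyticity, which forces $u_i=0$ and $w_i=0$. So $\dim\cE$ is the number of measures $m_i$ with finite support.

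Consequently, all risk premia are determined as soon as at most one $v_i$ is a finite sum of exponentials. For deterministic volatility this condition is also necessary. If no $v_i$ is such a sum, then $\ker\cR=\{0\}$, and $\mu$ determines the law of the whole price process.

For instance, take $p=2$, regular loadings and $\alpha/2<\lambda_1<\lambda_2$. For the familiar choice $v_i(y)=e^{-\lambda_iy}$, no risky position has a determined premium. Now spread the second speed uniformly over $[\lambda_2,\lambda_2+\varepsilon]$, so that
\[ v_2(y)=e^{-\lambda_2y}\,\frac{1-e^{-\varepsilon y}}{\varepsilon y}. \]
Then every risk premium is determined. The spreads in Lemma \ref{spread} may involve large offsetting positions, and our results treat $\mu$ as known exactly. We have not addressed transaction costs, margin limits or the statistical estimation of $\mu$.

\end{document}
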